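# A Restarted Full-Newton Step Method with a Doubly Logarithmic Step Bound, and Polynomial-Depth Computation Trees for Second-Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a restarted full-Newton step method for monotone complementarity problems in $n$ variables whose mapping satisfies a self-concordance type condition with constant $\kappa$. Let $\zeta$ bound a solution, as well as the mapping and its Jacobian at the all-one vector. The method finds an $\varepsilon$-solution after $O(n^3L^3)$ Newton systems, where $L=O(\log(\kappa n)+\log\log(4\zeta/\varepsilon))$. No condition number, nondegeneracy or strict complementarity is involved. The restart points are selected by a combinatorial rule that reads only short bit strings. We implement this rule with an oracle from the polynomial hierarchy; we do not know how to do so in polynomial time.

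It follows that second-order cone problems with zero duality gap, whose data and some optimal pair are bounded by $\zeta$, are solved by algebraic computation trees of depth polynomial in the dimension and in $\log\log(4\zeta/\varepsilon)$. For integer data, second-order cone feasibility lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$, and every strictly feasible system has a solution given by a straight-line program of polynomial length.

## 1 Introduction

Our subject is the second-order cone optimization (SOCO) problem

$$\text{(P)}\qquad \min\{c^Tx:\ Ax=b,\ x\in\mathcal K\},$$

together with its dual

$$\text{(D)}\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal K\}.$$

Here $A\in\mathbb R^{m\times N}$, $m\le N$, and $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_k$. The cones are taken in the self-dual rotated form

$$\mathcal K_j=\{(x_{j1},x_{j2},\bar x_j):\ 2x_{j1}x_{j2}\ge\|\bar x_j\|^2,\ x_{j1},x_{j2}\ge0\}.$$

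The vector $\bar x_j$ may be empty, so linear optimization (LO) is included. We call $(x,y,s)$ *$\varepsilon$-optimal* if $x,s\in\mathcal K$ and each of $\|b-Ax\|$, $\|c-A^Ty-s\|$ and $x^Ts$ is at most $\varepsilon$.

The infeasible interior-point method of Roos [1], improved by Gu et al. [2], uses full-Newton steps to track the centers of a family of perturbed problems. Its iterates always lie in a region of quadratic convergence. Nevertheless, its iteration bound is proportional to $\log(1/\varepsilon)$, as are the bounds for recent variants [3] and those of the general theory [4]. The paper [2] closes by asking for adaptive updates that exploit this region, and for extensions to SOCO and complementarity problems. We study what such updates can achieve in the worst case. Can $\log(1/\varepsilon)$ be replaced by a power of $\log\log(1/\varepsilon)$, with polynomial dependence on the dimension and no condition number?

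Doubly logarithmic bounds are known for a single ball constraint [5], and for general semialgebraic problems with exponential dependence on the dimension [6]. For LO, the bounds in [7, 8] involve a condition number of $A$, and log-barrier path-following methods are not strongly polynomial [9]. A recent preprint [10] gives a strongly polynomial algorithm for LO. For LO this is stronger than our result, and we do not use it. For SOCO, we know of no earlier bound polynomial in $N$ and $\log\log(1/\varepsilon)$, even for algebraic computation trees, where only arithmetic operations and comparisons are counted.

We prove such a bound for problems with a bounded optimal pair and zero duality gap (Theorem 5.1). It comes from a bound on the number of Newton systems for a class of nonlinear complementarity problems (Theorem 4.1). Neither bound includes the bit operations that select the restart points. Thus we do not obtain a polynomial running time in the unit-cost model, unless that selection can be made efficient, as it can if P = NP.

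The bound also has unconditional consequences for exact feasibility with integer data (Corollary 5.1). The certificates provided by exact duality [11, 12] are vectors of real numbers. Ours are bit strings of polynomial length, checked with polynomially many arithmetic operations. Pataki and Touzov [13] ask whether the exponentially long solutions of strictly feasible semidefinite systems can be represented in polynomial space. For second-order cone systems, we show that straight-line programs suffice.

The proof has three parts.

1. Along a path of perturbed problems, the trace of the inverse Newton matrix decreases. Away from at most $n+2$ points it is exponentially close to an integer, and this permits very large updates. The division of the path into few pieces follows the spirit of [7, 8].
2. A run that moves away from its starting point yields a cutting plane, as in proximal methods [14]. The restart then acts as a rescaling, as in [15]. We choose it by the centerpoint method [16], applied to a set of floating-point vectors. Earlier results that bound queries but not auxiliary computation include [17, 18].
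3. In SOCO, all but two variables per cone can be eliminated by one linear system. What remains is a complementarity problem over the nonnegative orthant to which the first two parts apply.

We begin with the class of mappings and the local behavior of the Newton step. We then describe and analyze the method, apply it to SOCO, and end with some open questions.

## 2 Full-Newton Step for Compatible Mappings

We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean and spectral norms. Products, quotients and powers of vectors are componentwise, and $Z=\operatorname{diag}(z)$.

### 2.1 Compatible Mappings

Let $F:\mathbb R^n_{++}\to\mathbb R^n$ be twice continuously differentiable and monotone, so that $p^TF'(z)p\ge0$ for all $p$. The associated complementarity problem is

$$\text{(CP)}\qquad \sigma=F(z),\quad z\ge0,\quad\sigma\ge0,\quad z\sigma=0 .$$

Since $F$ need not extend to the boundary, we call $z^*\ge0$ a *solution* if

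$$(z-z^*)^TF(z)\ge0\quad\text{for all } z>0. \tag{1}$$

If $F$ does extend continuously, then every ordinary solution satisfies (1). An *$\varepsilon$-solution* is a pair $z,\sigma>0$ with $\|\sigma-F(z)\|\le\varepsilon$ and $z^T\sigma\le\varepsilon$.

At a point $z>0$ we use the norm $|p|:=\|p/z\|$ and the seminorm $[p]:=(p^TF'(z)p)^{1/2}$. We call $F$ *$\kappa$-compatible* if, for all $z>0$ and $p,q,r\in\mathbb R^n$,

$$\big|p^TF''(z)[q,r]\big|\le\kappa\big(|p|\,[q]\,[r]+[p]\,|q|\,[r]+[p]\,[q]\,|r|\big). \tag{2}$$

This is a variant of the compatibility conditions in [4]. Monotone affine mappings satisfy (2), and $z\mapsto-\mu z^{-1}$ is $1$-compatible for $\mu>0$. By the Cauchy–Schwarz inequality, a sum of $\kappa$-compatible mappings is $\kappa$-compatible. The class also contains the gradients of the functions studied in [19], which arise for example in entropy and dual geometric optimization.

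**Lemma 2.1** *Let $F=\nabla f$, where $f$ is convex and $|\nabla^3f(z)[p,p,p]|\le\kappa_0[p]^2|p|$ for all $z$ and $p$. Then $F$ is $2\kappa_0$-compatible.*

*Proof* By adding a small multiple of $|\cdot|^2$ to $[\cdot]^2$ and passing to the limit, we may assume that $[\cdot]$ is a norm. For $t>0$, put $\|p\|_t^2=t[p]^2+|p|^2$. Then $t|\nabla^3f[p,p,p]|\le\frac12\kappa_0\|p\|_t^3$. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal (see [4, Appendix 1]), so

$$t|\nabla^3f[p,q,r]|\le\tfrac12\kappa_0\|p\|_t\|q\|_t\|r\|_t .$$

Order the nonzero arguments so that $|p|/[p]\le|q|/[q]\le|r|/[r]$, and take $\sqrt t=|q|/[q]$. The right-hand side is then at most $\sqrt2\,\kappa_0t\,[p]\,[q]\,|r|$. □

### 2.2 The $\mu$-Center

Until the end of Sect. 4, $F$ is $\kappa$-compatible for an integer $\kappa\ge1$, and $0<\varepsilon\le1/2$. We assume that (CP) has a solution $z^*$ and that we know $\zeta\ge1$ with

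$$\|z^*\|_\infty\le\zeta,\qquad\|F(e)\|\le\zeta,\qquad\|F'(e)\|\le\zeta. \tag{3}$$

We fix $\mu:=\varepsilon/(2n)$ and define the $\kappa$-compatible mapping

$$G(z):=F(z)+\mu e-\mu z^{-1}.$$

A zero of $G$ satisfies $z\sigma=\mu e$ with $\sigma=F(z)+\mu e$, and we call it a *$\mu$-center*. Let $\Lambda$ be the least number of the form $2^{2^i}$ with $\Lambda\ge6n\zeta^2/\mu$. Note that $\Lambda\ge\max\{256,24\zeta\}$.

**Lemma 2.2** *There is a $\mu$-center $\hat z\in[\Lambda^{-1},\Lambda]^n$.*

*Proof* Let $\vartheta=\mu/(2\zeta)$ and $p=(1-\vartheta)z^*+\vartheta e$, so that $\vartheta e\le p\le\zeta e$. By (1), monotonicity and (3), every $z>0$ satisfies

$$(z-p)^TF(z)\ge\vartheta(z-e)^TF(e)\ge-\tfrac12\mu(e^Tz+n).$$

Hence

$$(z-p)^TG(z)\ge\mu\big(\tfrac12e^Tz+\vartheta e^Tz^{-1}-\tfrac52n\zeta\big).$$

The variational inequality for $G$ on the compact box $[(2\Lambda)^{-1},2\Lambda]^n$ has a solution $\hat z$. This box contains $p$, so $(\hat z-p)^TG(\hat z)\le0$. It follows that $\hat z_i\le5n\zeta$ and $1/\hat z_i\le5n\zeta^2/\mu$. Thus $\hat z\in[\Lambda^{-1},\Lambda]^n$. In particular $\hat z$ is interior to the box, which gives $G(\hat z)=0$. □

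**Lemma 2.3** *If $z\in[\Lambda^{-2},\Lambda^2]^n$, then $\|zG(z)\|+\|ZG'(z)Z\|\le\Lambda^{13\kappa n}$.*

*Proof* Put $\xi=\ln z$. Along the curve $z^t$, $0\le t\le1$, let $f(t)=z^tF(z^t)$ and $P(t)=Z^tF'(z^t)Z^t$. Then $\dot f=\xi f+P\xi$, and (2) gives $\|\dot P\|\le(3\kappa+2)\|\xi\|\,\|P\|$. By Gronwall's inequality,

$$\|f(1)\|+\|P(1)\|\le2\zeta\exp(6\kappa\|\xi\|)\le2\zeta\Lambda^{12\kappa n}.$$

The remaining terms of $G$ contribute $\mu\|z-e\|+\mu\le\Lambda^2$. Since $\Lambda\ge24\zeta$, the claim follows. □

### 2.3 Newton Step

The following facts are standard in the theory of self-concordance [4]. We give proofs because our Jacobians may have large skew-symmetric parts.

Let $\Psi$ be twice continuously differentiable around the ball $\|h\|\le1/2$. Suppose that on this ball, for some $K\ge6$,

$$\|p\|_h^2:=p^T\Psi'(h)p\ge\|p\|^2,\qquad\big|p^T\Psi''(h)[q,r]\big|\le K\|p\|_h\|q\|_h\|r\|_h. \tag{4}$$

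The Newton step at $h$ is $\Delta h=-\Psi'(h)^{-1}\Psi(h)$. We measure proximity by $\delta(h):=\|\Delta h\|_h$ and use the threshold $\tau:=1/(4K)$. Note that $\delta(h)^2=-\Delta h^T\Psi(h)$.

**Lemma 2.4** *Let $\|h\|\le1/4$ and $\|p\|_h\le\tau$. Then, for all $q$ and $0\le t\le1$,*

$$\tfrac78\|q\|_h\le\|q\|_{h+tp}\le\tfrac87\|q\|_h,$$

$$\big|q^T\big(\Psi(h+p)-\Psi(h)-\Psi'(h)p\big)\big|\le\tfrac34K\|p\|_h^2\,\|q\|_h. \tag{5}$$

*Proof* Assume $p,q\ne0$ and put $a(t)=\|p\|_{h+tp}$. By (4), $|(1/a)'|\le K/2$, so $a(t)\le a(0)/(1-Ka(0)t/2)$. Again by (4), the derivative of $\ln\|q\|_{h+tp}$ is at most $Ka(t)/2$ in absolute value. The integral of this bound over $[0,1]$ is at most $\ln(8/7)$, which proves the first claim. Taylor's formula and $\frac12(8/7)^3\le\frac34$ give (5). □

**Lemma 2.5** *Let $\|h^0\|\le1/8$ and $\delta(h^0)\le\tau$. Then the full-Newton iterates $h^i$ stay in the ball of radius $1/4$ and converge to a zero $h^*$ of $\Psi$, with $\|h^0-h^*\|\le\frac43\delta(h^0)$. For $i\ge1$,*

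$$K\delta(h^i)\le4^{-2^i},\qquad\|h^i-h^*\|_{h^*}\le4^{-2^i}.$$

*Proof* Write $\delta_i=\delta(h^i)$. If $\|h^i\|\le1/4$ and $\delta_i\le\tau$, then Lemma 2.4 gives

$$\delta_{i+1}^2=-(\Delta h^{i+1})^T\Psi(h^{i+1})\le\tfrac34K\delta_i^2\cdot\tfrac87\delta_{i+1}.$$

Hence $\delta_{i+1}\le K\delta_i^2\le\delta_i/4$. The total displacement is therefore at most $\frac43\delta_0\le1/18$. So the induction continues, $K\delta_i\le4^{-2^i}$, and the iterates converge to a zero.

Applying Lemma 2.4 along the steps, we get

$$\|h^i-h^*\|_{h^i}\le\sum_{j\ge0}(8/7)^j4^{-j}\delta_i=\tfrac75\delta_i .$$

For $i\ge1$ this is at most $\tau$, and one more application yields $\|h^i-h^*\|_{h^*}\le\frac85\delta_i\le K\delta_i$. □

**Lemma 2.6** *If $\Psi(h^*)=0$, $\|h^*\|\le1/8$ and $\|h-h^*\|_{h^*}\le\tau/2$, then $\delta(h)\le\tau$.*

*Proof* Let $p=h^*-h$. We have $\|h\|\le1/4$ and, by Lemma 2.4, $\|p\|_h\le\frac47\tau$. The remainder in (5) equals $\Psi'(h)(\Delta h-p)$. Taking $q=\Delta h-p$ gives $\|\Delta h-p\|_h\le\frac34K\|p\|_h^2\le\frac3{28}\|p\|_h$. Hence $\delta(h)\le\frac{31}{28}\cdot\frac47\tau\le\tau$. □

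## 3 Restarted Full-Newton Step Method

Let $L$ be the least integer with $2^{2^L}\ge\Lambda^{20\kappa n}$. Then

$$L=O\big(\log(\kappa n)+\log\log(4\zeta/\varepsilon)\big).$$

The other parameters of the method are

$$B:=2^{2^L},\qquad K:=6\kappa,\qquad\tau:=\frac1{4K},\qquad\eta:=\frac1{500\kappa n}, \tag{6}$$

and $\chi$, the largest power of 2 that does not exceed $\eta^2/(20n)$. We have $B^{-1}\le\min\{\chi,\mu/6\}$.

### 3.1 Perturbed Problems

Given a starting point $z^0\in[\Lambda^{-1},\Lambda]^n$, we write $z=z^0(e+h)$ and define the monotone mapping

$$H(h):=z^0\,G\big(z^0(e+h)\big),\qquad h>-e.$$

In this section and the next, $[p]$ stands for $(p^TH'(h)p)^{1/2}$. For $\|h\|\le1/2$ we have $\|p/(e+h)\|\le2\|p\|$. Hence (2) and Lemma 2.3 give

$$\big|p^TH''(h)[q,r]\big|\le2\kappa\big(\|p\|\,[q]\,[r]+[p]\,\|q\|\,[r]+[p]\,[q]\,\|r\|\big), \tag{7}$$

$$\|H(h)\|\le\Lambda^{14\kappa n},\qquad\|H'(h)\|\le\Lambda^{14\kappa n}. \tag{8}$$

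For $\nu>0$, the perturbed problem is

$$(\mathrm{CP}_\nu)\qquad H_\nu(h):=\nu^{-1}H(h)+h=0 .$$

By (7), $\Psi=H_\nu$ satisfies (4) with $K=6\kappa$. We denote its local norm by $\|p\|_{h,\nu}$, so that $\|p\|_{h,\nu}^2=[p]^2/\nu+\|p\|^2$, and its proximity measure by $\delta(h;\nu)$.

**Remark 3.1** In the original variables, $(\mathrm{CP}_\nu)$ reads

$$\sigma=F(z)+\mu e+\nu\,(z-z^0)/(z^0)^2,\qquad z\sigma=\mu e .$$

In [1, 2] the perturbation has a fixed direction, and $\mu$ decreases with $\nu$. Here $\mu$ has its final value from the start, and the perturbation is a proximal term.

### 3.2 Central Path of the Perturbed Problems

By strong monotonicity, $(\mathrm{CP}_\nu)$ has at most one solution $h(\nu)$, which we call the *$\nu$-center*. From (8),

$$\delta(0;B)\le\|H(0)\|/B\le\eta/2\le\tau. \tag{9}$$

So $h(B)$ exists and has norm at most $\eta$, by Lemma 2.5.

The norm of the center cannot decrease when $\nu$ decreases. Indeed, let $\nu'<\nu$ and $p=h(\nu')-h(\nu)$. Monotonicity of $H$ gives $(\nu-\nu')p^Th(\nu)\ge\nu'\|p\|^2$, whence $\|h(\nu')\|\ge\|h(\nu)\|$.

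Since $H(\hat z/z^0-e)=0$ and $H(h(\nu))=-\nu h(\nu)$, monotonicity also gives

$$h(\nu)^T\big(\hat z/z^0-e\big)\ge\|h(\nu)\|^2. \tag{10}$$

Thus a center that is not too close to the origin separates $z^0$ from $\hat z$, with a margin.

### 3.3 A Run of the Algorithm

A *run* follows the centers from $\nu=B$ downward. Each main iteration consists of $L+1$ centering steps and an update of $\nu$. If $\nu$ reaches $\mu$ while $\|h\|<\eta$, we have found an $\varepsilon$-solution. Otherwise we record a rounded version of (10) and restart.

Starting points are taken from $\Gamma^n$, where $\Gamma$ is the set of floating-point numbers

$$\Gamma:=\{2^i(1+j\chi):\ i,j\in\mathbb Z,\ 0\le j<1/\chi\}\cap[\Lambda^{-1},\Lambda].$$

An element of $\Gamma$ is specified by $O(L)$ bits. Every number in $[\Lambda^{-1},\Lambda]$ can be rounded up to $\Gamma$ within a factor $1+\chi$.

Let $\mathcal G:=\{g\in(\chi\mathbb Z)^n:\|g\|_\infty\le1\}$. For $g\in\mathcal G$, define the cut

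$$C(z^0,g):=\{z:\ g^T(z/z^0-e)\ge\eta^2/2\}.$$

Let $V$ be the set of points of $\Gamma^n$ that satisfy all recorded cuts. It is stored as the list of these cuts. We call $z^0\in\Gamma^n$ *balanced* for $V$ if

$$|V\cap C(z^0,g)|\le\Big(1-\frac1{2(n+1)}\Big)|V|\quad\text{for all } g\in\mathcal G. \tag{11}$$

**Remark 3.2** In [2, Remark 4.1], a failed run shows that the starting point does not dominate an optimal solution. Here, too, a failed run gives information about the solution, and we accumulate this information over the runs.

### 3.4 Algorithm

Algorithm 1 summarizes the method.

---

**Algorithm 1** A Restarted Full-Newton Step Method for (CP)

Step 0: Compute the parameters $\mu,\Lambda,L,\chi$ and (6); $V:=\Gamma^n$.

Step 1: Start of a run: choose $z^0$ balanced for $V$; $h:=0$; $\nu:=B$.

Step 2: Centering: take $L+1$ full-Newton steps $h:=h+\Delta h$ for $(\mathrm{CP}_\nu)$.

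Step 3: If $\|h\|\ge\eta$, find $g\in\mathcal G$ with $h+2\chi e\le g\le h+3\chi e$, set $V:=V\cap C(z^0,g)$, and go to Step 1.

Step 4: If $\nu\le\mu$, stop with $z:=z^0(e+h)$ and $\sigma:=F(z)+\mu e$.

Step 5: Update of $\nu$: find the largest $j\in\{0,\dots,L\}$ with $\delta(h;2^{-2^j}\nu)\le\tau$; set $\nu:=2^{-2^j}\nu$; go to Step 2.

---

We show below that $j=0$ always passes the test in Step 5. Hence, using (9), Step 2 is always entered with $\|h\|<\eta$ and $\delta(h;\nu)\le\tau$. By Lemma 2.5, the center $h(\nu)$ then exists, and after Step 2 we have $\|h\|,\|h(\nu)\|\le1/4$ and

$$\|h-h(\nu)\|_{h(\nu),\nu}\le B^{-4}. \tag{12}$$

## 4 Analysis of the Algorithm

In Sects. 4.1–4.3 we consider one run from an arbitrary $z^0\in\Gamma^n$. We put $\nu=B\exp(-t)$ and write $h_t$ for $h(\nu)$.

By the implicit function theorem, $h_t$ can be continued from $t=0$ as long as $\|h_t\|\le4\eta$. Let $\bar t$ be the first time at which $\|h_t\|=4\eta$ or $t=\ln(B/\mu)+1$. Then $\exp(\bar t)\le B^2$. On $[0,\bar t\,]$, define

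$$J:=\nu^{-1}H'(h_t),\qquad T:=(I+J)^{-1},\qquad\langle p\rangle:=(p^TJp)^{1/2}.$$

Monotonicity implies $\|T\|\le1$. Differentiating $H(h_t)+\nu h_t=0$, we obtain

$$\dot h_t=Th_t,\qquad\|\dot h_t\|\le\|h_t\|\le4\eta. \tag{13}$$

### 4.1 A Potential Function

We define

$$\phi(t):=\operatorname{tr}T,\qquad\omega(t):=\operatorname{tr}(T-T^2).$$

**Lemma 4.1** *On $[0,\bar t\,]$ we have $0\le\phi\le n$ and*

$$\omega\ge\tfrac12\operatorname{dist}(\phi,\mathbb Z),\qquad\langle\dot h_t\rangle^2\le16\eta^2\min\{\omega,\tfrac14\},\qquad\dot\phi\le-\tfrac12\omega .$$

*Proof* The eigenvalues of $J$ have nonnegative real parts. So each eigenvalue $a+\mathrm i a'$ of $T$ has $0\le a\le1$, which gives $0\le\phi\le n$. Such an eigenvalue contributes

$$a-a^2+a'^2\ge\tfrac12\min\{a,1-a\}$$

to the real number $\omega$. Summation proves the first inequality.

Let $p_i$ and $r_i$ be the $i$th columns of $T^T$ and $T$, respectively. Since $JT=TJ=I-T$ and $\operatorname{tr}T^2\le\operatorname{tr}T^TT$,

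$$\sum_i\langle p_i\rangle^2=\sum_i\langle r_i\rangle^2=\operatorname{tr}T-\operatorname{tr}T^TT\le\omega. \tag{14}$$

By the Cauchy–Schwarz inequality, $\langle Th_t\rangle^2\le\omega\|h_t\|^2$. Also,

$$\langle Th_t\rangle^2=(Th_t)^T(h_t-Th_t)\le\tfrac14\|h_t\|^2 .$$

Together with (13), this proves the second inequality.

Next, $\dot T=-T\dot JT$ and $\dot J=J+\nu^{-1}H''(h_t)[\dot h_t,\cdot\,]$. Taking traces gives

$$\dot\phi=-\omega-\nu^{-1}\sum_ip_i^TH''(h_t)[\dot h_t,r_i].$$

We use (7), (13), (14) and $\|p_i\|,\|r_i\|\le1$ to obtain

$$|\dot\phi+\omega|\le2\kappa\sum_i\Big(\langle\dot h_t\rangle\langle r_i\rangle+\|\dot h_t\|\langle p_i\rangle\langle r_i\rangle+\langle p_i\rangle\langle\dot h_t\rangle\Big)\le8\kappa\eta\,(2\sqrt n+1)\,\omega\le\tfrac12\omega .$$

This proves the third inequality. □

In particular, $\phi$ is nonincreasing and takes each of the values $\frac12,\frac32,\dots,n-\frac12$ at most once. We call the times at which it does so, together with $0$ and $\bar t$, the *breakpoints*. There are at most $n+2$ of them.

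**Lemma 4.2** *If $t_0<t_1$ are consecutive breakpoints and $t_0\le t\le t'\le t_1$, then*

$$\int_t^{t'}\omega\le\exp\Big(-\frac{t-t_0}4\Big)+\exp\Big(-\frac{t_1-t'}4\Big).$$

*Proof* For some integer $i$, the function $\psi=\phi-i$ satisfies $|\psi|\le1/2$ on $[t_0,t_1]$. By Lemma 4.1, $\dot\psi\le-|\psi|/4$. So both $\psi(t)\exp(t/4)$ and $\psi(t)\exp(-t/4)$ are nonincreasing. This gives

$$\psi(t)\le\tfrac12\exp\big(-(t-t_0)/4\big),\qquad\psi(t')\ge-\tfrac12\exp\big(-(t_1-t')/4\big).$$

Finally, $\int_t^{t'}\omega\le2(\psi(t)-\psi(t'))$ by Lemma 4.1. □

### 4.2 Size of the Update

Whenever Step 5 is reached, we have $t\le\bar t-1$. If $\bar t=\ln(B/\mu)+1$, this follows from $\nu>\mu$. Otherwise $\|h_{\bar t}\|=4\eta$. By (13) and Sect. 3.2, every center with $t>\bar t-1$ then has norm at least $4\eta\exp(-1)>1.4\eta$. This is excluded by $\|h\|<\eta$ and (12).

**Lemma 4.3** *Let $h$ be the iterate in Step 5, at time $t$. If $0<\theta\le\bar t-t$ and*

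$$\exp(2\theta)\int_t^{t+\theta}\min\{\omega,\tfrac14\}\le1, \tag{15}$$

*then $\delta(h;\nu^+)\le\tau$ for $\nu^+=\exp(-\theta)\nu$.*

*Proof* For $t\le u\le t+\theta$, put $p=h_u-h$, so that $\|p\|\le5\eta$. All seminorms below are evaluated at $h_u$. By (7) and (13),

$$\frac{d}{du}[p]^2\le2[p][\dot h_u]+2\kappa\big(2\|p\|\,[p][\dot h_u]+\|\dot h_u\|\,[p]^2\big)\le3[p][\dot h_u]+\tfrac14[p]^2\le[p]^2+3[\dot h_u]^2 .$$

Since $\langle p\rangle^2=B^{-1}\exp(u)[p]^2$, Lemma 4.1 gives

$$\frac d{du}\langle p\rangle^2\le2\langle p\rangle^2+48\eta^2\min\{\omega,\tfrac14\}.$$

At $u=t$ we have $\langle p\rangle^2\le B^{-8}$, by (12). Gronwall's inequality, (15) and $\exp(\theta)\le B^2$ now show that, at $u=t+\theta$,

$$\langle p\rangle^2\le B^{-4}+48\eta^2\le49\eta^2 .$$

Therefore $\|h-h(\nu^+)\|_{h(\nu^+),\nu^+}\le\sqrt{74}\,\eta\le\tau/2$, and Lemma 2.6 applies. □

**Lemma 4.4** *Step 5 is well defined, and a run has $O(nL)$ main iterations.*

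*Proof* The index $j$ corresponds to $\theta=2^j\ln2$. For $j=0$, the left-hand side of (15) is at most $\ln2$, so this index always passes the test.

Let $D$ be the distance from $t$ to the nearest breakpoint. If $\ln2\le\theta\le D/20$, then $D>13$, and Lemma 4.2 bounds the left-hand side of (15) by

$$2\exp\big(2\theta-(D-\theta)/4\big)\le2\exp(-D/8)\le1 .$$

Since $D\le\bar t/2\le2^L\ln2$, the restriction $j\le L$ excludes none of these updates. So Step 5 increases $t$ by at least $\max\{\ln2,D/40\}$.

Consider the iterations that start between consecutive breakpoints $t_0$ and $t_1$. In the first half of this interval, $t-t_0$ grows by at least $\ln2$ and at least by the factor $41/40$. In the second half, $t_1-t$ shrinks by at least $\ln2$ and at least by the factor $39/40$. Thus there are $O(\log(2+\bar t))=O(L)$ such iterations. There are at most $n+1$ intervals. □

### 4.3 Outcome of a Run

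Let $\tilde z\in\Gamma^n$ be the $\mu$-center rounded up, so that $\hat z\le\tilde z\le(1+\chi)\hat z$.

**Lemma 4.5** *If a run ends in Step 4, then $(z,\sigma)$ is an $\varepsilon$-solution. If it ends in Step 3, then $\tilde z\in C(z^0,g)$.*

*Proof* Suppose that the run ends in Step 4. Before the last Newton step we have $K\delta\le B^{-2}$, by Lemma 2.5. Hence (5) and (8) give $\|H_\nu(h)\|\le B^{-4}\sqrt{1+B/\nu}$. As $\nu\le\mu\le1$, it follows that

$$\|H(h)\|\le\nu\|h\|+\nu\|H_\nu(h)\|\le\mu\eta+B^{-3}\le\mu/3 .$$

Since $z\sigma-\mu e=(e+h)H(h)$, we get $\|z\sigma-\mu e\|\le\mu/2$. So $\sigma>0$ and $z^T\sigma\le\frac32n\mu\le\varepsilon$. Also, $\|\sigma-F(z)\|=\mu\sqrt n\le\varepsilon$.

Suppose now that the run ends in Step 3, and put $a=h(\nu)$. By (12),

$$\|a\|\ge0.9\eta,\qquad a+\chi e\le g\le a+4\chi e .$$

Since $|a_i|\le1$, we have $g_i\tilde z_i\ge(a_i+\chi)\tilde z_i\ge a_i\hat z_i$. With (10), this yields

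$$g^T(\tilde z/z^0-e)\ge a^T(\hat z/z^0-e)-4n\chi\ge0.81\eta^2-0.2\eta^2\ge\eta^2/2 .$$

This proves the lemma. □

### 4.4 Choice of the Starting Point

We use two known results. The centerpoint theorem [20] states that, for each finite nonempty $V\subset\mathbb R^n$, some point $v\in\operatorname{conv}V$ has the property that every closed halfspace containing $v$ contains at least $|V|/(n+1)$ points of $V$. Stockmeyer's theorem [21] states that the number of strings accepted by a Boolean circuit can be approximated within a factor $1+\vartheta$, in deterministic time polynomial in the circuit size and $1/\vartheta$, with a $\Sigma_2^p$ oracle.

**Lemma 4.6** *A balanced starting point exists. It can be computed from the list of cuts in time polynomial in $n$, $L$ and the length of the list, with an oracle from the polynomial hierarchy.*

*Proof* By Lemma 4.5, $V$ contains $\tilde z$ and is therefore nonempty. Let $v$ be a centerpoint of $V$, and round it up to $z^0\in\Gamma^n$. For each $g\in\mathcal G$,

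$$g^T(v/z^0-e)\le n\chi<\eta^2/2 .$$

So the set $\{z:g^T(z/z^0)\le g^T(v/z^0)\}$ is disjoint from $C(z^0,g)$. Writing $\vartheta=1/(n+1)$, we conclude that $|V\cap C(z^0,g)|\le(1-\vartheta)|V|$, which implies (11).

Membership of a point of $\Gamma^n$ in a cut can be tested in polynomial time. After clearing denominators, we need the sign of a sum $\sum_ia_i2^{j_i}$, where the integers $a_i$ and $j_i$ have polynomial length. Any gap between consecutive exponents that exceeds $1+\lceil\log_2\sum_i|a_i|\rceil$ may be shortened to that value without changing the sign. The sum can then be evaluated directly.

Now approximate all cardinalities within a factor $1+\vartheta/20$. Accept $z^0$ if the approximate value of $|V\cap C(z^0,g)|/|V|$ is at most $1-\frac34\vartheta$ for every $g\in\mathcal G$. Since $(1+\vartheta/20)^2\le1+\vartheta/9$, the point constructed above is accepted, and every accepted point satisfies (11). Acceptance is a predicate in a fixed level of the polynomial hierarchy. Hence an accepted point can be found bit by bit, with an oracle one level higher. □

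### 4.5 Complexity Analysis

Initially $\ln|V|=O(nL)$. Each restart reduces $|V|$ by the factor in (11), and $\tilde z$ is never removed. Thus there are $O(n^2L)$ runs.

Each run has $O(nL)$ main iterations, and each main iteration requires at most $2(L+1)$ Newton systems. Forming $z^0$ from its bits by repeated squaring, and finding $g$ by bisection, takes $O(nL)$ further operations.

Finally, $z^0\notin C(z^0,g)$ for every $g$. By Lemma 4.5, a run from $z^0=\tilde z$ must therefore end in Step 4. We have proved the following result.

**Theorem 4.1** *Let $F$ be monotone and $\kappa$-compatible, let (CP) have a solution such that (3) holds, and let $0<\varepsilon\le1/2$. Then Algorithm 1 finds an $\varepsilon$-solution after*

$$O(n^3L^3),\qquad L=O\big(\log(\kappa n)+\log\log(4\zeta/\varepsilon)\big),$$

*Newton systems, each requiring at most one evaluation of $F$ and $F'$. The starting points depend on $F$ only through the recorded cuts, which have $O(nL)$ bits each. They can be computed in time polynomial in $n$ and $L$ with an oracle from the polynomial hierarchy. Moreover, there is a starting point, specified by $O(nL)$ bits, from which a single run with $O(nL^2)$ Newton systems suffices.*

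## 5 Second-Order Cone Optimization

We return to (P) and (D). Let $0<\varepsilon\le1/2$. We assume that there are feasible $x^*$ and $(y^*,s^*)$, and a known $\zeta\ge1$, with

$$(x^*)^Ts^*=0,\qquad\max\{\|x^*\|,\|y^*\|,\|A\|,\|b\|,\|c\|\}\le\zeta. \tag{16}$$

We do not assume that $A$ has full rank or that interior feasible points exist.

### 5.1 Reduction to a Complementarity Problem

We first regularize the problem. Put

$$\rho:=\frac{\varepsilon}{5\zeta},\qquad M:=\rho I+\rho^{-1}A^TA,\qquad d:=c-\rho^{-1}A^Tb .$$

The matrix $M$ is symmetric and positive definite, and $\|M\|,\|d\|\le2\zeta^2/\rho$.

**Lemma 5.1** *Let $x,s\in\mathcal K$ satisfy $x^Ts\le\rho$ and $\|s-Mx-d\|\le\rho$, and put $y=(b-Ax)/\rho$. Then $\|(x,y)\|\le4\zeta$, the triple $(x,y,s)$ is $\varepsilon$-optimal, and $b^Ty$ is within $10\zeta\varepsilon$ of the optimal value.*

*Proof* With $f=s-Mx-d$, we have

$$A(x-x^*)=-\rho y,\qquad s-s^*=-A^T(y-y^*)+\rho x+f .$$

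Since $\mathcal K$ is self-dual,

$$\rho\ge(x-x^*)^T(s-s^*)=\rho y^T(y-y^*)+\rho x^T(x-x^*)+f^T(x-x^*).$$

So $a=\|(x,y)\|$ satisfies $a^2\le(\sqrt2\zeta+1)a+\zeta+1$, which gives $a\le4\zeta$. The residuals $r_b=b-Ax=\rho y$ and $r_c=c-A^Ty-s=-\rho x-f$ therefore have norm at most $5\rho\zeta=\varepsilon$.

For the last claim, observe that

$$c^Tx^*-b^Ty=(x^*)^T(s+r_c)\ge-\zeta\varepsilon,$$

$$c^Tx-b^Ty^*=x^Ts^*-r_b^Ty^*\ge-\zeta\varepsilon,$$

$$c^Tx-b^Ty=x^T(s+r_c)-r_b^Ty\le9\zeta\varepsilon .$$

Since $c^Tx^*=b^Ty^*$, these inequalities prove it. □

Let $n=2k$ and $z=(\alpha,\beta)$, where $\alpha,\beta\in\mathbb R^k_{++}$. For fixed $z$, consider the following square linear system in $x$ and $s$:

$$s=Mx+d,\qquad x_{j1}=\alpha_j,\quad s_{j2}=\beta_j,\quad\beta_j\bar x_j+\alpha_j\bar s_j=0\qquad(1\le j\le k). \tag{17}$$

A solution of the homogeneous system has $x^TMx=x^Ts=-\sum_j(\beta_j/\alpha_j)\|\bar x_j\|^2\le0$, and is therefore zero. So (17) has a unique solution, which is a rational function of $z$. It can be written uniquely as

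$$x_j=\big(\alpha_j,\ \gamma_j+\tfrac12\alpha_j\|\ell_j\|^2,\ \alpha_j\ell_j\big),\qquad s_j=\big(\lambda_j+\tfrac12\beta_j\|\ell_j\|^2,\ \beta_j,\ -\beta_j\ell_j\big). \tag{18}$$

We define

$$F(\alpha,\beta):=(\lambda,\gamma).$$

For vectors of the form (18), we have $x\in\mathcal K$ if and only if $\gamma\ge0$, and $s\in\mathcal K$ if and only if $\lambda\ge0$. Moreover,

$$x^Ts=\alpha^T\lambda+\beta^T\gamma. \tag{19}$$

Both $F(z)$ and $F'(z)$ can be computed from (17) in $O(N^3)$ operations.

### 5.2 Properties of the Mapping

**Lemma 5.2** *The mapping $F$ is monotone and $2$-compatible.*

*Proof* Fix $z$. We first show that we may assume $\ell(z)=0$. Let $\ell^0=\ell(z)$, and let $U$ be the invertible linear map that acts on the $j$th block by

$$(u,v,w)\mapsto\big(u,\ v+w^T\ell_j^0+\tfrac12u\|\ell_j^0\|^2,\ w+u\ell_j^0\big).$$

If $(x,s)$ has the form (18), then so has $(U^{-1}x,U^Ts)$, with the same $\alpha,\beta,\gamma,\lambda$ and with $\ell-\ell^0$ in place of $\ell$. Replacing $M$ by $U^TMU$ and $d$ by $U^Td$ thus leaves $F$ unchanged and makes $\ell(z)=0$.

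We now omit the block index, let sums run over the blocks, and denote directional derivatives at $z$ by subscripts. For directions $p=(p^\alpha,p^\beta)$, $q$ and $r$, differentiation of (18) gives

$$x_p=(p^\alpha,\ \gamma_p,\ \alpha\ell_p),\qquad s_p=(\lambda_p,\ p^\beta,\ -\beta\ell_p),$$

$$x_{qr}=\big(0,\ \gamma_{qr}+\alpha\ell_q^T\ell_r,\ q^\alpha\ell_r+r^\alpha\ell_q+\alpha\ell_{qr}\big),$$

$$s_{qr}=\big(\lambda_{qr}+\beta\ell_q^T\ell_r,\ 0,\ -q^\beta\ell_r-r^\beta\ell_q-\beta\ell_{qr}\big).$$

Since $s_p=Mx_p$, we obtain

$$p^TF'(z)p=\sum\big(p^\alpha\lambda_p+p^\beta\gamma_p\big)=x_p^TMx_p+\sum\alpha\beta\|\ell_p\|^2. \tag{20}$$

So $F$ is monotone, and $\sum\alpha\beta\|\ell_p\|^2\le[p]^2$.

Let $\check p=(p^\alpha,-p^\beta)$. The symmetry of $M$ gives $x_p^Ts_{\check p}=x_{\check p}^Ts_p$. Written out, this is

$$\sum\big(p^\alpha\lambda_{\check p}-p^\beta\gamma_{\check p}\big)=\sum\big(p^\alpha\lambda_p+p^\beta\gamma_p\big),$$

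that is, $[\check p]=[p]$. Symmetry also gives $x_{\check p}^Ts_{qr}=s_{\check p}^Tx_{qr}$. In this identity the terms containing $\ell_{qr}$ cancel, and we are left with

$$p^TF''(z)[q,r]=-\sum\alpha\beta\left[\Big(\frac{p^\alpha}{\alpha}+\frac{p^\beta}{\beta}\Big)\ell_q^T\ell_r+\Big(\frac{q^\alpha}{\alpha}-\frac{q^\beta}{\beta}\Big)\ell_{\check p}^T\ell_r+\Big(\frac{r^\alpha}{\alpha}-\frac{r^\beta}{\beta}\Big)\ell_{\check p}^T\ell_q\right].$$

The three factors in parentheses are bounded in absolute value by $2|p|$, $2|q|$ and $2|r|$. The Cauchy–Schwarz inequality, (20) and $[\check p]=[p]$ now give (2) with $\kappa=2$. □

**Lemma 5.3** *For this mapping, (CP) has a solution, and (3) holds with $(N\zeta/\varepsilon)^{C_0}$ in place of $\zeta$, where $C_0$ is an absolute constant.*

*Proof* Let $x'$ minimize $\frac12x^TMx+d^Tx$ over $\mathcal K$. Then $s'=Mx'+d\in\mathcal K$ and $(x')^Ts'=0$. Define $z^*=(\alpha^*,\beta^*)$ by $\alpha_j^*=x'_{j1}$ and $\beta_j^*=s'_{j2}$.

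Let $z>0$, with corresponding $x$ and $s$. By (18), the vectors $x_j-(0,\gamma_j,0)$ and $s_j-(\lambda_j,0,0)$ lie in $\mathcal K_j$. Hence $x^Ts'\ge\gamma^T\beta^*$ and $s^Tx'\ge\lambda^T\alpha^*$. With (19), we get

$$0\le(x-x')^T(s-s')\le(z-z^*)^TF(z).$$

So $z^*$ satisfies (1). Lemma 5.1 gives $\|x'\|\le4\zeta$, and then $\|s'\|\le10\zeta^3/\rho$.

Next consider (17) at $z=e$, with an arbitrary right-hand side of norm at most $R$. Its solution satisfies $\|s\|\le\|M\|\,\|x\|+R$ and

$$\rho\|x\|^2\le x^TMx\le R\|s\|+3R\|x\|.$$

Therefore $\|x\|\le R(\|M\|+4)/\rho$. So the inverse of the coefficient matrix is bounded by a fixed power of $\zeta/\varepsilon$. The first derivatives of $(x,s)$ solve systems with the same matrix. Hence $x$, $s$ and their first derivatives at $z=e$ are bounded by a fixed power of $N\zeta/\varepsilon$. The same then holds for $F(e)$ and $F'(e)$, because

$$\lambda_j=s_{j1}-\frac{\|\bar s_j\|^2}{2\beta_j},\qquad\gamma_j=x_{j2}-\frac{\|\bar x_j\|^2}{2\alpha_j}.$$

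This proves the lemma. □

### 5.3 Complexity Analysis

We apply Algorithm 1 to $F$ with accuracy $\varepsilon'=\rho^2/(3\zeta^2)$, and obtain $(z,\sigma)$. In (18), we then replace $(\lambda,\gamma)$ by $\sigma$. This changes each of $x$ and $s$ by at most $\varepsilon'$. The new vectors lie in $\mathcal K$ and satisfy

$$x^Ts\le\varepsilon'\le\rho,\qquad\|s-Mx-d\|\le(1+\|M\|)\varepsilon'\le\rho .$$

So Lemma 5.1 applies.

An *algebraic computation tree* performs the operations $+,-,\times,/$ on its real inputs and branches on signs. Its depth is the largest number of operations and sign tests along a path. Each starting point of Algorithm 1 is determined by the outcomes of earlier sign tests, so its selection can be built into the tree. Theorem 4.1 now gives our main result.

**Theorem 5.1** *Let (16) hold, let $0<\varepsilon\le1/2$, and put $\bar L=\log N+\log\log(4\zeta/\varepsilon)$. Then an $\varepsilon$-optimal solution of (P) and (D) is found with*

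$$O(k^3N^3\bar L^3)$$

*arithmetic operations and comparisons on real numbers, together with a Boolean computation that takes time polynomial in $N$ and $\bar L$ with an oracle from the polynomial hierarchy. In particular, for given $m,\mathcal K,\zeta,\varepsilon$, one algebraic computation tree of depth $O(k^3N^3\bar L^3)$ solves all real instances satisfying (16).*

**Remark 5.1** A doubly logarithmic dependence on $\varepsilon$ is necessary. For $1\le t\le2$ and $a=t^2/2$, the problem $\max\{y:(1,a,y)\in\mathcal K_1\}$ has value $t$. Suppose that a tree of depth $D$ computes this value from $a$ within $\varepsilon$.

Some leaf is reached for all $t$ in a set $W$ of measure at least $3^{-D}$. It returns $P(a)/Q(a)$, where $P$ and $Q$ have degree at most $2^D$. The polynomial $R(t)=P(t^2/2)-tQ(t^2/2)$ satisfies $|R|\le\varepsilon|Q|$ on $W$, and $R(-t)-R(t)=2tQ(t^2/2)$. The Remez inequality gives

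$$\sup_W|Q|\le\max_{[-2,2]}|R|\le(16\cdot3^D)^{2^{D+1}+1}\,\varepsilon\sup_W|Q| .$$

Hence $D=\Omega(\log\log(1/\varepsilon))$.

### 5.4 Exact Feasibility

PosSLP is the problem of deciding whether an integer, given by a straight-line program with operations $+,-,\times$, is positive. A polynomial number of exact arithmetic operations and comparisons on rational input can be simulated in polynomial time with an oracle for PosSLP [22].

We need the following consequence of quantifier elimination [23, Theorem 14.16] and Cauchy's root bound. Let a subset of $\mathbb R$ be defined by an existential formula of length $S$ in integer polynomials of degree at most 2. Then each nonzero boundary point $a$ of this set satisfies

$$\big|\log_2|a|\big|\le2^{S^{O(1)}}. \tag{21}$$

The passage from approximate to exact answers below is the usual one; see [24].

**Corollary 5.1** *Consider a system $c-A^Ty\in\mathcal K$ with integer data.*

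(i) *Deciding its feasibility is in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*

(ii) *Its feasibility can be decided in deterministic polynomial time with two oracles, one for PosSLP and one from the polynomial hierarchy. In particular, the problem is in $\mathrm P^{\mathrm{PosSLP}}$ if $\mathrm P=\mathrm{NP}$.*

(iii) *If it is strictly feasible, then it has a strictly feasible rational solution that is computed from the constant 1 by a straight-line program of polynomial length with operations $+,-,\times,/$.*

*Proof* Call a number *admissible* if it has the form $2^{2^i}$, with $i$ bounded by a fixed polynomial in the input length. Such numbers are obtained by repeated squaring.

By (21), there is an admissible $R$ such that the box $\|y\|_\infty\le R$ contains a feasible point if one exists, and a strictly feasible point if one exists. Let $\mathbf e\in\mathcal K$ have the blocks $(1,1,0)$. The unit ball around $\mathbf e$ lies in $\mathcal K$. Consider

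$$t^*=\max\{t:\ c-A^Ty-t\mathbf e\in\mathcal K,\ \ (R-y_i,\,R+y_i)\ge0\ \text{ for all } i\}.$$

This problem has the form (D), is strictly feasible, and attains its maximum. The given system is feasible if and only if $t^*\ge0$, and strictly feasible if and only if $t^*>0$. Encoding $R$ by squarings and using (21), we find an admissible $R'$ such that $t^*=0$ or $|t^*|\ge1/R'$.

By conic duality, the corresponding primal problem has an optimal solution with zero gap. Its constraints are

$$x\in\mathcal K,\qquad\mathbf e^Tx=1,\qquad Ax+x^+-x^-=0,\qquad x^\pm\ge0 .$$

Thus $\|x\|\le1$. At an optimum $x^+x^-=0$, so $\|(x^+,x^-)\|\le\|A\|$. Also, $|t^*|\le\|c\|+\sqrt m\,\|A\|R$. Hence (16) holds with an admissible $\zeta$.

Take $\varepsilon=1/(30\zeta R')$. Then $\bar L$ is polynomial in the input length. By Lemma 5.1, any run that ends in Step 4 returns $(y,t)$ with $|t-t^*|\le1/(3R')$, and this determines the sign of $t^*$.

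Part (ii) now follows from Theorem 5.1. For (i), guess a starting point and perform one run. By Theorem 4.1, some guess ends in Step 4, and every guess that does so gives the correct answer.

For (iii), such a run returns $t\ge2/(3R')>\varepsilon$ and $c-A^Ty=s+t\mathbf e+r_c$, where $s\in\mathcal K$ and $\|r_c\|\le\varepsilon$. So $y$ is strictly feasible. The arithmetic operations that produce $y$ form the required program. □

## 6 Concluding Remarks

Starting from the full-Newton step method of [1, 2], we have shown that the region of quadratic convergence can be exploited in the worst case. For compatible monotone problems satisfying (3), adaptive updates and restarts make the number of Newton systems polynomial in $n$, $\log\kappa$ and $\log\log(4\zeta/\varepsilon)$. For SOCO problems satisfying (16), the same type of bound holds for all arithmetic on the data.

The main shortcoming is the choice of the starting points, for which we have no polynomial-time rule. This remaining question no longer involves cones or high precision. One has to find an unknown vector of short floating-point numbers from an oracle that answers each wrong guess with a cut $C(z^0,g)$. Any polynomial-time strategy for this search, whether or not it uses balanced points, would place second-order cone feasibility in $\mathrm P^{\mathrm{PosSLP}}$.

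A second question is the extension to semidefinite optimization. The elimination in Sect. 5.1 leaves only positive scalars, each of which can be located to the required relative accuracy with $O(L)$ bits. For cones of rank greater than two, the corresponding elimination leaves matrix variables, and our counting argument does not apply.
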